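# Beyond the inverse-frequency law in colored minority games with specialized agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the size of arbitrage opportunities depends on the frequency of events when each agent trades on a limited range of time-scales. We treat the two-strategy Minority Game with linear payoff and independent random events, at any positive learning rate, in the limit of long times and then of many agents. Events form equal bands with geometrically increasing frequencies. Agents are spread evenly over the bands, each follows a finite window of consecutive bands, and a sufficiently strong outside order flow acts on the rarest band. For every such window we prove that the inverse-frequency law of Marsili and Piai fails across bands on both sides of the usual critical point $\alpha_c$: arbitrage does not decay above $\alpha_c$, and it decays faster than the inverse frequency below $\alpha_c$. For windows of two bands we find a second critical point $\alpha_*<\alpha_c$. Below $\alpha_*$ the market is exactly efficient beyond a finite frequency. Between $\alpha_*$ and $\alpha_c$, arbitrage decays as a power of the frequency, with an explicit exponent that falls continuously from infinity to one.

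## 1 Introduction

The Minority Game (MG) [1] is one of the few models in which one can compute how much predictability speculators remove from a market. Its replica solution [2] shows a transition between an efficient and an inefficient phase when the number of events per agent crosses $\alpha_c=0.3374\ldots$

Marsili and Piai [3] asked the finer question of how efficiency depends on frequency. They first let agents trade with different frequencies, and found that the transition moves. They then let events occur with different frequencies $\tau$. Using the calculation of Ref. [4], they found that the mean return on an event $\mu$ has typical size

$$|\langle A|\mu\rangle|\propto\frac1{1+\chi\tau^\mu}.\tag{1}$$

On frequent events, arbitrage is therefore inversely proportional to frequency.

In that model the two kinds of frequency are unrelated. An agent is as likely to follow a rare event as a common one. Real traders tend to specialize in a range of horizons [5]. Inefficiency on rare events can then reach frequent events only through a chain of traders with overlapping ranges. How far does it travel? Does Eq. (1) survive? Can the market be efficient at high frequency and inefficient at low frequency?

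Later work treats neighboring questions by statistical mechanics and simulation. Ref. [6] gives a dynamical theory for agents with different frequencies, and Ref. [7] considers other heterogeneous time-scales. Ref. [8] finds that, in a grand-canonical game with two assets, one asset can be unpredictable while the other is not. We know of no earlier determination of arbitrage as a function of frequency for specialized agents.

In section 3 we solve rigorously the game with finitely many bands of events and an arbitrary distribution of the agents' interest among them. Equation (1) turns out to be a local law, valid among inefficient events that share the same clientele and the same outside flow.

Section 4 contains the main results, which concern a long ladder of time-scales. Across such a ladder an inverse-frequency law is possible only at $\alpha_c$. When each agent follows two adjacent bands, we obtain the exponent that replaces it, and a second transition at which this exponent diverges.

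The proofs are in the appendix. The large-market limit uses Gordon's inequality [9], in the manner of the convex Gaussian min-max theorem [10] and with the block processes of Ref. [11]. We pass to discrete strategies by Lindeberg's method [12,13]. Exact efficiency needs an adaptation of the net argument of Ref. [14]. The ladder resembles the spatially coupled systems of compressed sensing [15], but our analysis of it follows the turnpike idea of growth theory [16].

## 2 The Minority Game

There are $N$ agents and $P$ events. At each time an event $\mu(t)$ is drawn independently, with probabilities $\rho^\mu>0$. Agent $i$ owns two strategies $a^\mu_{s,i}$, $s=\pm$. Independently of $\mu(t)$, she chooses $s_i(t)=s$ with probability proportional to $e^{\Gamma U_{s,i}(t)}$. Here $0<\Gamma\le\infty$, and $\Gamma=\infty$ means choosing a highest score. Returns and scores obey

$$A(t)=W^{\mu(t)}+\sum_i a^{\mu(t)}_{s_i(t),i},\qquad U_{s,i}(t+1)=U_{s,i}(t)-a^{\mu(t)}_{s,i}A(t)/N.\tag{2}$$

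The fixed vector $W$ is an outside order flow, like that of the producers of Ref. [17]. It vanishes in Ref. [3].

For $m\in[-1,1]^N$ put

$$A^\mu(m)=W^\mu+\sum_i\Big[\frac{1+m_i}2a^\mu_{+,i}+\frac{1-m_i}2a^\mu_{-,i}\Big],\qquad H(m)=\sum_\mu\rho^\mu A^\mu(m)^2.\tag{3}$$

By strict convexity, all minimizers of $H$ give the same vector $A_*$. The following is a rigorous form of the minimization principle of Ref. [2].

**Proposition 1.** *For any strategies, initial scores and $\Gamma\in(0,\infty]$, the time average $\langle A|\mu\rangle$ of $A(t)$ over the occurrences of $\mu$ exists almost surely and equals $A^\mu_*$.*

We now color the game. The events are divided into a fixed number $K$ of bands. Band $k$ has $P_k$ events, with $P_k/N\to\alpha_k>0$, and each has probability proportional to a fixed $\tau_k>0$. On this band the $W^\mu$ are independent centered Gaussians of variance $\omega_kN/2$, where $\omega_k\ge0$.

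Each agent draws a profile $(f_{i1},\dots,f_{iK})\in[0,1]^K$ independently from a common law, with $\mathbb E f_k>0$ for every $k$. Given the profiles, all strategy entries are independent of each other and of $W$. For $\mu$ in band $k$,

$$\mathbb P(a^\mu_{s,i}=1)=\mathbb P(a^\mu_{s,i}=-1)=f_{ik}/2,\qquad \mathbb P(a^\mu_{s,i}=0)=1-f_{ik}.\tag{4}$$

The agents of Ref. [3] are the special case in which $f_{ik}$ does not depend on $k$.

## 3 Agents trading on different bands of events

Consider one representative agent, with a random profile $(f_k)$ and independent standard Gaussian fields $g_1,\dots,g_K$. A *rule* is a random variable $m\in[-1,1]$ that depends on these and possibly on further independent randomness. Define the *deficit* of band $k$ by

$$\Delta_k(m)=S_k(m)-\mathbb E\big[\sqrt{f_k}\,g_k\,m\big],\qquad S_k(m)^2=\alpha_k\big(\omega_k+\mathbb E[f_k(1+m^2)]\big).\tag{5}$$

The first term measures the imbalance that arrives in the band. The second measures how much of it the agents absorb. With $x^+=\max(x,0)$, let

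$$V=\min_m\sum_k\tau_k\big(\Delta_k(m)^+\big)^2.\tag{6}$$

The deficits are convex in $m$, and averaging over the extra randomness does not increase them. The minimum is thus attained, by weak compactness. By strict convexity of the square, $R_k=\Delta_k(m)^+$ is the same for all optimal rules.

Call band $k$ *active* if $R_k>0$. Call it *slack* if some optimal rule has $\Delta_k<0$, and *tight* otherwise. Active bands are tight. On a tight band every optimal rule has $\Delta_k=R_k$.

**Theorem 2.** *As $N\to\infty$:*

*(a) For every band, in probability,*

$$\frac1{NP_k}\sum_{\mu\in k}\langle A|\mu\rangle^2\to\frac{R_k^2}{2\alpha_k}.\tag{7}$$

*(b) With probability tending to one, $\langle A|\mu\rangle=0$ exactly for every event of every slack band.*

Put $u_k=\tau_kR_k$. The first-order condition in (6) says that an optimal rule minimizes $\sum_ku_k\Delta_k$. Writing clip for truncation to $[-1,1]$, this gives

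$$m=\operatorname{clip}\Big(\frac1B\sum_ku_k\sqrt{f_k}\,g_k\Big)\quad\text{wherever}\quad B=\sum_k\frac{\alpha_ku_kf_k}{S_k}>0.\tag{8}$$

On an active band, Gaussian integration by parts turns the second term of (5) into $u_k\chi_k$, with $\chi_k=\mathbb E[f_kB^{-1};\,f_k>0,\,|m|<1]$. Hence

$$\frac{R_k}{\sqrt{2\alpha_k}}=\sqrt{\frac{\omega_k+\mathbb E[f_k(1+m^2)]}{2}}\;\frac1{1+\chi_k\tau_k}.\tag{9}$$

This proves Eq. (1) among active bands with the same $f_k$ and $\omega_k$. When the clientele changes, so does the susceptibility $\chi_k$.

Equation (8) also shows how inefficiency spreads. An agent who trades on an active band ignores the fields of all bands with $u_k=0$. She adds noise to those bands and absorbs nothing there. An efficient band must therefore be balanced entirely by agents who avoid every active band.

We need one more set of definitions. Let $f\in(0,1]$ be a trading frequency with an arbitrary law $\nu$ and mean $\bar f$, and let $g$ be a standard Gaussian. For $\zeta>0$ put $m_\zeta=\operatorname{clip}(g/(\zeta\sqrt f))$ and

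$$p(\zeta)=\mathbb E\operatorname{erf}\big(\zeta\sqrt{f/2}\big),\qquad q(\zeta)^2=\mathbb E[fm_\zeta^2],\qquad C(\zeta)=\frac{\zeta^2(\bar f+q(\zeta)^2)}{p(\zeta)}.\tag{10}$$

Also put $e(\zeta)=\mathbb E[\sqrt f\,g\,m_\zeta]=p(\zeta)/\zeta$. The function $p$ is strictly increasing and $q$ is strictly decreasing. Appendix D shows that $C$ increases strictly from $0$ to $\infty$. Define $\zeta_c$ by $C(\zeta_c)=1$, and set $\alpha_c=p(\zeta_c)$. The same appendix shows that every rule satisfies

$$\big(\mathbb E[\sqrt f\,g\,m]\big)^2\le\alpha_c\big(\bar f+\mathbb E[fm^2]\big),\tag{11}$$

with equality for $m_{\zeta_c}$.

This $\alpha_c$ is the threshold of the unspecialized game, where $f_k=f$, $\omega_k=0$ and $\alpha=\sum\alpha_k$. Indeed, put $g=\sum\sqrt{\alpha_k/\alpha}\,g_k$. If all deficits are nonpositive, (11) gives $\alpha\le\alpha_c$. If $\alpha<\alpha_c$, the rule $m_{\zeta_c}$ makes them all negative. For $f\equiv1$ one recovers $0.3374\ldots$

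The formulas of Ref. [3] have $f$ where (10) has $\sqrt f$. The square root is required because an action in (4) has variance $f$.

## 4 Arbitrage on a ladder of time-scales

The ladder has bands $k=0,\dots,L$, with frequencies $\tau_k=b^k$ for some $b>1$. There are $N=(L+1)n$ agents, and each band has $\lfloor\alpha n\rfloor$ events.

A *window* is a list of positive weights $\eta_0,\dots,\eta_w$ with sum one and $w\ge1$. Each agent draws a level $a$ uniformly from $\{0,\dots,L\}$, and independently a frequency $f$ from $\nu$. Her profile is $f_{a+j}=\eta_jf$ for $0\le j\le w$ and $a+j\le L$, and zero elsewhere.

The outside flow acts only on the rarest band. Its variance there is $\omega n/2$, and we assume $\alpha\omega\ge1$. This makes band $0$ active.

By Theorem 2, the typical arbitrage on band $k$,

$$\mathcal A_k=\lim_{n\to\infty}\Big(\frac1{nP_k}\sum_{\mu\in k}\langle A|\mu\rangle^2\Big)^{1/2},$$

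exists as a limit in probability. In the next two theorems the constants depend on $\alpha,b,\nu,\omega$ and the window, but not on $L$.

**Theorem 3 (any window).**

*(a) If $\alpha>\alpha_c$, there are $\delta>0$ and $k_0$ such that $\delta\le\mathcal A_k\le1/\delta$ for all $k\le L-k_0$.*

*(b) If $\alpha<\alpha_c$, there are $\kappa>0$ and $M_0$ such that $\mathcal A_k\le M_0\,\tau_k^{-1-\kappa}$ for all $k$.*

So, however wide the fixed window is, $\mathcal A_k\asymp1/\tau_k$ can hold along arbitrarily long ladders only at $\alpha=\alpha_c$.

For two-band windows we determine what replaces this law. Let $w=1$, $\eta_0=\eta$ and $\eta_1=1-\eta$. Define a second critical point by

$$\alpha_*=p(\zeta_*),\qquad C(\zeta_*)=\eta.$$

Then $0<\alpha_*<\alpha_c$. For $\alpha_*<\alpha\le\alpha_c$, define $\zeta$, $x\in(0,1]$ and $\theta$ by

$$p(\zeta)=\alpha,\qquad \frac{(\eta+(1-\eta)x)^2}{\eta+(1-\eta)x^2}=C(\zeta),\qquad \theta=1+\frac{\ln(1/x)}{\ln b}.\tag{12}$$

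The fraction increases strictly from $\eta$ to $1$ on $[0,1]$, so $x$ is unique.

**Theorem 4 (two-band windows).**

*(a) If $\alpha<\alpha_*$, there is $k_0$ such that, for every $L$ and with probability tending to one as $n\to\infty$, $\langle A|\mu\rangle=0$ exactly on every event of every band $k\ge k_0$.*

*(b) If $\alpha_*<\alpha\le\alpha_c$, there is $k_0$ such that $\mathcal A_k>0$ for all $k\le L-k_0$. Moreover,*

$$\frac{\ln(\mathcal A_{k+1}/\mathcal A_k)}{\ln(\tau_{k+1}/\tau_k)}\to-\theta\qquad\text{as }\min(k,L-k)\to\infty.\tag{13}$$

The two-band ladder thus has three phases. Below $\alpha_*$, the inefficiency created on rare events stops at a finite frequency. Between $\alpha_*$ and $\alpha_c$, it crosses the ladder and decays as a power of the frequency. Above $\alpha_c$, it does not decay.

The exponent diverges as $\alpha\downarrow\alpha_*$ and equals one at $\alpha_c$, so the inverse-frequency law is the critical member of the family. The exponent does not depend on the learning rate, the initial scores or the strength $\omega\ge1/\alpha$ of the outside flow.

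For example, take $f\equiv1$, $\eta=1/2$ and one decade per band, $b=10$. Then $\alpha_*\approx0.166$, and (12) gives:

| $\alpha$ | 0.17 | 0.20 | 0.25 | 0.30 | $\alpha_c$ |
|---|---|---|---|---|---|
| $\theta$ | 2.9 | 2.00 | 1.58 | 1.32 | 1 |

The mechanism is the one seen in (8). The agents of level $0$ concentrate on the overloaded band $0$ and neglect band $1$. Some arbitrage must remain there to draw the agents of level $1$, who in turn neglect band $2$. The profit flow $\tau_k\mathcal A_k$ needed for this shrinks by the factor $x$ at each step.

### 4.1 Reading an empirical plot

Ref. [3] proposes to measure $\chi$ by fitting Eq. (1) to conditional returns. Equation (9) justifies such a fit among inefficient events with a common clientele and outside flow. Over a wider range, a slope steeper than $-1$ is also compatible with the MG. On the two-band ladder with known $b,\eta,\nu$, that slope determines $\alpha$ through (12).

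These statements have limits. Time tends to infinity first, then the number of agents, then the number of bands, and we give no rates. The point $\alpha=\alpha_*$ is not covered by Theorem 4, and events generated by the price history are not treated. For wider windows, a geometric ansatz suggests replacing the fraction in (12) by $(\sum_j\eta_jx^j)^2/\sum_j\eta_jx^{2j}$. We have not proved that this ansatz is selected.

## Appendix

We write $v_k$ for the restriction of a vector $v\in\mathbb R^P$ to band $k$, and "whp" for "with probability tending to one".

### A. The stationary returns

We prove Proposition 1. The argument is a stochastic analogue of the drift theorem for nonexpansive maps [18].

Let $Z^\mu(t)=\sum_{t'<t}\mathbf 1\{\mu(t')=\mu\}A(t')$, so that $U_{s,i}(t)=U_{s,i}(0)-a_{s,i}\cdot Z(t)/N$. Let $\bar A(t)=A(m(t))$, where $m_i(t)$ is the mean of $s_i(t)$ given the past. The expected score of the chosen strategy is within $(\ln2)/\Gamma$ of the highest score. Summing over agents gives

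$$Z\cdot\bar A\le\min_mZ\cdot A(m)+O(1)\le Z\cdot A_*+O(1),$$

uniformly in $t$. Optimality of $A_*$ gives $\sum_\mu\rho^\mu A_*^\mu(\bar A^\mu-A_*^\mu)\ge0$.

Put $J(t)=\sum_\mu(Z^\mu-t\rho^\mu A^\mu_*)^2/\rho^\mu$. Its conditional expected increment is

$$2Z\cdot(\bar A-A_*)-2t\sum_\mu\rho^\mu A_*^\mu(\bar A^\mu-A_*^\mu)+O(1),$$

which is bounded above. Hence $\mathbb EJ(t)=O(t)$. Borel–Cantelli along the squares, together with the bounded increments of $Z$, gives $Z^\mu(t)/t\to\rho^\mu A_*^\mu$ almost surely. The empirical frequency of $\mu$ tends to $\rho^\mu$, and the claim follows. ∎

### B. The large-market limit

Let $\mathcal H(m)=2N^{-2}\sum_k\tau_k\|A_k(m)\|^2$, which is proportional to $H$. Take independent standard Gaussians $g_{ik}$. Let $\hat\Delta_k(m)$ be (5) with $\mathbb E$ replaced by the average over the triples $(f_i,g_i,m_i)$, and put $\mathcal G(m)=\sum_k\tau_k(\hat\Delta_k(m)^+)^2$.

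**Lemma 5.** *Let the profiles and $W$ be deterministic, with $2\|W_k\|^2/N^2\to\alpha_k\omega_k$ and $\max|W^\mu|\le\sqrt N\ln N$. Let $\mathcal C\subset[-1,1]^N$ be nonempty and compact. For all $\lambda$ and $\varepsilon>0$,*

$$\mathbb P(\min_{\mathcal C}\mathcal H<\lambda-\varepsilon)\le\mathbb P(\min_{\mathcal C}\mathcal G<\lambda)+o(1).$$

*If $\mathcal C$ is convex, then also $\mathbb P(\min_{\mathcal C}\mathcal H>\lambda+\varepsilon)\le\mathbb P(\min_{\mathcal C}\mathcal G>\lambda)+o(1)$.*

*Proof.* We first show that the strategy entries can be replaced by Gaussians of the same variances.

In both ensembles the minimum concentrates. Deleting event $\mu$ lowers it by at most $O(N^{-2})A^\mu(m')^2$, where $m'$ is a minimizer without that event. Since $m'$ is independent of the entries of that event, the Efron–Stein inequality bounds the variance by $O(N^{-1}\ln^4N)$.

To compare the means, take a $1/N$-net of $\mathcal C$ in the supremum norm, with at most $(2N)^N$ points. Put

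$$F=-\frac1{\beta N}\ln\sum_{m\in\text{net}}e^{-\beta N\mathcal H(m)},\qquad\beta=N^{1/8}.$$

The strategy matrix has mean squared operator norm $O(N)$. Thus $\mathbb E|F-\min_{\mathcal C}\mathcal H|=O(\beta^{-1}\ln N)$ in both ensembles.

Let $[\cdot]$ denote the Gibbs average on the net. The third derivative of $F$ in an entry of event $\mu$ is at most a constant times

$$\beta^2N^{-4}\big[|A^\mu|^3\big]+\beta N^{-3}\big[|A^\mu|\big].$$

The Gibbs factor of event $\mu$ decreases with $|A^\mu|$, so removing it can only increase these averages. The remaining Gibbs measure is independent of the entries of that event. It follows that the expected third-order Taylor remainder for replacing one entry is $O(\beta^2N^{-5/2}\ln^3N)$. The first two moments agree, and the sum over the $2NP$ entries tends to zero.

For Gaussian strategies we have $\sqrt2A_k(m)=\sqrt2W_k+G_ky_k(m)$. Here $G_k$ is a standard Gaussian matrix, and $y_k(m)$ has the $2N$ entries $\sqrt{f_{ik}/2}\,(1\pm m_i)$. Note that $\|y_k\|^2=\sum_if_{ik}(1+m_i^2)$. Write

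$$\mathcal H(m)=\max_v\sum_k\Big[\frac2Nv_k\cdot(\sqrt2W_k+G_ky_k)-\frac{\|v_k\|^2}{\tau_k}\Big].$$

Whp, restricting each $\|v_k\|$ by a large constant changes nothing, for any $m$.

We use Gordon's inequality [9] in the following form. Let $X,Y$ be continuous centered Gaussian processes on a product of two compact sets. Suppose $\operatorname{Cov}X-\operatorname{Cov}Y$ is nonnegative, and vanishes when the first indices agree. Then $\min\max(X+\psi)$ stochastically dominates $\min\max(Y+\psi)$ for every continuous $\psi$, the minimum being over the first index.

As in Ref. [11], take

$$X=\sum_k\big(v_k\cdot G_ky_k+\gamma_k^0\|v_k\|\|y_k\|\big),\qquad Y=\sum_k\big(\|y_k\|\,\gamma_k\cdot v_k+\|v_k\|\,h_k\cdot y_k\big),$$

with independent standard Gaussian $\gamma_k^0,\gamma_k,h_k$. The covariance difference is

$$\sum_k(\|v_k\|\|v'_k\|-v_k\cdot v'_k)(\|y_k\|\|y'_k\|-y_k\cdot y'_k)\ge0,$$

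and it vanishes if $m=m'$ or $v=v'$. The terms with $\gamma^0_k$ are negligible after division by $N$.

Put $g_{ik}=(h_{k,i,-}-h_{k,i,+})/\sqrt2$. Uniformly in $m$, in probability,

$$N^{-1}\Big(\big\|\sqrt2W_k+\|y_k\|\gamma_k\big\|+h_k\cdot y_k\Big)=\hat\Delta_k(m)+o(1).$$

With $Y$ in place of $X$, the maximum over $v$ is therefore $\mathcal G(m)+o(1)$. This proves the first inequality.

For convex $\mathcal C$, exchange minimum and maximum in the original problem by the minimax theorem. Apply Gordon's inequality to $-X,-Y$ with the indices exchanged, and then use $\max\min\le\min\max$ for $Y$. ∎

*Proof of Theorem 2(a).* Apply the lemma conditionally on the profiles and $W$, with $\mathcal C$ the whole cube. Substituting an optimal rule gives $\limsup\min\mathcal G\le V$, by the law of large numbers.

Conversely, take any sequence of vectors $m$. The empirical laws of $(f_i,g_i,m_i)$ have subsequential limits, and each limit is the law of a rule. The deficits converge, because the empirical second moments of $g$ are bounded. Hence $\liminf\min\mathcal G\ge V$, and so $\min\mathcal H\to V$ in probability.

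This holds for every positive vector $\tau$. Now $\min\mathcal H$ is concave in $\tau$, with supergradient $(2\|A_{*k}\|^2/N^2)_k$. Since $(R_k)$ is unique, $V$ is differentiable in $\tau$, with gradient $(R_k^2)_k$. Comparing difference quotients gives (7). ∎

### C. Exact efficiency

Put $\xi_i=(a_{+,i}-a_{-,i})/2\in\mathbb R^P$. The next lemma lets us cancel any small residual exactly.

**Lemma 6.** *Suppose that every nonempty set $I$ of bands satisfies*

$$\sum_{k\in I}\alpha_k<\mathbb P(f_k>0\text{ for some }k\in I).\tag{14}$$

*Then there is $c>0$ such that whp the set $\{\sum_iy_i\xi_i:|y_i|\le1\}$ contains the ball of radius $cN$ about the origin.*

*Proof.* By duality it suffices to show that $\Phi(v)=\sum_i|\xi_i\cdot v|\ge cN$ for all unit vectors $v$. Whp $\Phi$ is $C_0N$-Lipschitz for some constant $C_0$.

Write $P_I=\sum_{k\in I}P_k$. Choose $\gamma>0$ such that whp, for every $I$, at least $P_I+3\gamma N$ agents have $f_{ik}\ge\gamma$ for some $k\in I$. Call these agents attached to $I$, and condition on such profiles.

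For a fixed unit $v$, some band has $\|v_k\|^2\ge1/K$. For agents attached to it, $\xi_i\cdot v$ has variance at least $\gamma/(2K)$ and fourth moment at most $3$. The Paley–Zygmund and Chernoff inequalities give $\mathbb P(\Phi(v)\le c_1N)\le e^{-c_1N}$ for some $c_1>0$.

Take $\varepsilon\le\gamma/K$ small. A union bound over a net then gives, whp, $\Phi\ge c_1N/2$ on all unit vectors with at most $K\varepsilon N$ nonzero entries. Let $d_k(v)$ be the norm of $v_k$ after its $\lfloor\varepsilon N\rfloor$ largest entries in absolute value are deleted. For a small $\delta_1>0$, the Lipschitz bound gives $\Phi(v)\ge c_1N/4$ whenever all $d_k(v)<\delta_1$.

We choose $\delta_1>\dots>\delta_{K+1}$ successively. For each remaining $v$ there is $j\le K$ such that no $d_k(v)$ lies in $[\delta_{j+1},\delta_j)$. The set $I=\{k:d_k(v)\ge\delta_j\}$ is nonempty.

Fix $(j,I)$ and write $\delta=\delta_{j+1}$. Each vector of this class is within $\sqrt K\delta$ of a vector supported on at most $P_I+\gamma N$ coordinates. The class therefore contains a $4\sqrt K\delta$-net of size at most $2^P(3/\delta)^{P_I+\gamma N}$.

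Let $h=8\sqrt KC_0\delta/\gamma$. Consider a net point $v$ and an agent attached to $I$. The undeleted entries of $v$ are $O(N^{-1/2})$. Apply the Berry–Esseen theorem to those in a band of $I$ where $f_{ik}\ge\gamma$, conditionally on all other terms. For large $N$ this gives $\mathbb P(|\xi_i\cdot v|\le h)\le C_1h/\delta_j$, with $C_1$ depending only on $\gamma$.

If $\Phi(v)\le\gamma Nh$, at least $P_I+2\gamma N$ attached agents have $|\xi_i\cdot v|\le h$. For small $\delta$, the probability that this happens at some net point is at most

$$2^{P+N}(3/\delta)^{P_I+\gamma N}(C_1h/\delta_j)^{P_I+2\gamma N}\le e^{C_2N}\delta^{\gamma N}.$$

The constant $C_2$ does not depend on $\delta$, so we can choose $\delta$ to make this tend to zero. The Lipschitz bound then gives $\Phi\ge4\sqrt KC_0\delta N$ on the class. There are finitely many classes. ∎

*Proof of Theorem 2(b).* Let $E$ be the set of slack bands and $J$ the set of tight ones. By averaging optimal rules, choose an optimal $m^*$ with $\Delta_k(m^*)<0$ throughout $E$. Call an agent *exposed* if $f_k>0$ for some $k\in J$. The *reduced* problem keeps only the bands of $J$. If $J$ is empty, the first two steps are void and $\omega'_k=0$ below.

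*The rule of exposed agents is unique.* Let $m$ be optimal for the reduced problem, coupled to $m^*$ with the same profile and fields. For small $s>0$, the rule $m_s=(1-s)m^*+sm$ still has negative deficits on $E$. By convexity its cost is at most $V$, so it is optimal for the full problem. Hence $\Delta_k(m_s)=R_k$ for $k\in J$ and all small $s$. But $s\mapsto S_k(m_s)$ is strictly convex unless $m=m^*$ on $\{f_k>0\}$. Thus $m=m^*$ on exposed agents, and the reduced optimum is $V$.

The conditional mean of $m^*$ given the profile and $(g_k)_{k\in J}$ is also optimal for the reduced problem. So on exposed agents $m^*$ does not depend on the fields of $E$. For $k\in E$, the only effect of these agents on $\Delta_k(m^*)$ is to add

$$\omega'_k=\mathbb E[f_k(1+m^{*2});\text{ exposed}]$$

to $\omega_k$.

*Exposed agents act as an outside flow.* Let $\tilde m$ minimize the reduced $\mathcal H$, chosen using only the profiles and the data on $J$. We claim that, in probability,

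$$\frac1N\sum_{i\text{ exposed}}f_{ik}(1+\tilde m_i^2)\to\omega'_k.$$

Let $\mathcal C$ be the set of vectors for which this average differs from $\omega'_k$ by at least $\varepsilon$. Repeat the compactness argument of Appendix B, with exposure as an extra coordinate. By the uniqueness just proved, no limit rule coming from $\mathcal C$ is optimal. These limit laws lie in a compact set, so the reduced $\mathcal G$ on $\mathcal C$ stays above $V$ by a fixed amount. Lemma 5 then shows that $\tilde m\notin\mathcal C$ whp.

Fix the exposed agents at $\tilde m$, and add their orders on $E$ to $W$. Given the profiles and the data on $J$, the resulting entries are independent, centered and subgaussian on the scale $\sqrt N$. They are also independent of the strategies of the unexposed agents. They therefore satisfy the hypotheses of Lemma 5, in probability, with $\omega_k+\omega'_k$ in place of $\omega_k$.

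*The other agents cancel this flow.* Consider the game on $E$ with this flow, and with the profiles of exposed agents set to zero. For a small $\delta>0$, the rule $(1-\delta)m^*$ has negative deficits in this game. Lemma 5 gives a point $m\in[-1+\delta,1-\delta]^N$ whose residual on $E$ has norm $o(N)$ in probability.

Condition (14) holds in this game. To see it, fix $I\subset E$ and put $\lambda_k=\alpha_k/S_k(m^*)$. Let $G=\sum_I\lambda_k\sqrt{f_k}g_k$ and $r^2=\sum_I\lambda_k^2f_k$. Since the deficits are negative,

$$\sum_I\alpha_k=\sum_I\Big(2\lambda_kS_k-\frac{\lambda_k^2S_k^2}{\alpha_k}\Big)<\mathbb E[2Gm^*-r^2m^{*2}]\le\mathbb E[G^2/r^2;\,r>0]=\mathbb P(r>0).$$

By Lemma 6, whp the residual can be cancelled by moving each unexposed agent by at most $\delta$. The resulting point minimizes the cost on $J$ and has zero cost on $E$. It therefore minimizes $H$, and $A_*$ vanishes on $E$. ∎

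### D. Arbitrary windows

We first prove the facts about (10). The numerator of $C$ is $\mathcal N(\zeta)=\mathbb E[\zeta^2f+\min(g^2,\zeta^2f)]$. It satisfies $\zeta\mathcal N'>2\zeta^2\bar f\ge\mathcal N$, while $\zeta p'\le p$ by concavity. Hence $C$ is strictly increasing. Its limits are $0$ and $\infty$, because $\mathcal N\asymp\zeta^2$ and $p\asymp\min(\zeta,1)$.

The quantity $2\zeta\,\mathbb E[\sqrt fgm]-\zeta^2(\bar f+\mathbb E[fm^2])$ is maximized pointwise by $m_\zeta$. The maximum is $p(2-C)$, and its derivative in $\zeta$ is $2p(1-C)/\zeta$. It is therefore at most $\alpha_c$. Optimizing over $\zeta$ for fixed $m$, or for $-m$, gives (11). Equality for $m_{\zeta_c}$ follows from $C(\zeta_c)=1$.

On the ladder we multiply $\Delta_k$, $S_k$ and $R_k$ by $L+1$. Then $\mathcal A_k=R_k/\sqrt{2\alpha}$ and $u_k=b^kR_k$. For $k>L$ we set $u_k=0$ and treat $g_k$ as extra randomness.

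The *state* of level $a$ is $z_a=(q_a,c_{a0},\dots,c_{aw})$, where $q_a^2=\mathbb E[fm^2\mid a]$ and $c_{aj}=\mathbb E[\sqrt fg_{a+j}m\mid a]$. With sums over $0\le j\le\min(k,w)$,

$$S_k^2=\alpha\Big(\omega\mathbf 1_{k=0}+\sum_j\eta_j(\bar f+q_{k-j}^2)\Big),\qquad\Delta_k=S_k-\sum_j\sqrt{\eta_j}\,c_{k-j,j}.\tag{15}$$

All deficits are bounded in absolute value by a constant $M$.

Let $\mathcal K$ be the set of states when $q\in[0,1]$ is only required to bound $(\mathbb E fm^2)^{1/2}$ from above. This set is compact, convex and invariant under orthogonal maps of the vector $c$. By (11), $\|c\|^2\le\alpha_c(\bar f+q^2)$ on $\mathcal K$. Any sequence in $\mathcal K$ is realized by a rule whose deficits are at most those in (15).

If $r_a^2=\sum_j\eta_ju_{a+j}^2$ is positive, (8) gives

$$q_a=q(\zeta_a),\qquad c_{aj}=e(\zeta_a)\frac{\sqrt{\eta_j}\,u_{a+j}}{r_a},\qquad\zeta_a=\frac\alpha{r_a}\sum_{j:\,a+j\le L}\frac{\eta_ju_{a+j}}{S_{a+j}}.\tag{16}$$

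The *reference state* $z^\circ$ is that of the rule $m_{\zeta_c}$ with $g=\sum_j\sqrt{\eta_j}g_{a+j}$. A band $k\ge w$ whose levels are all in this state has deficit

$$-\sigma=(\sqrt\alpha-\sqrt{\alpha_c})\sqrt{\bar f+q(\zeta_c)^2}.$$

*Proof of Theorem 3(a).* For $k\ge w$, the deficit is one fixed convex Lipschitz function of $(z_{k-w},\dots,z_k)$. When its arguments coincide, it is at least $(\sqrt\alpha-\sqrt{\alpha_c})\sqrt{\bar f}>0$. Average over $\ell$ consecutive bands. The averages of the arguments differ by $O(1/\ell)$. By Jensen's inequality, for a large fixed $\ell$, every such run contains a band with $R_k$ above a fixed positive constant.

This bound propagates downwards. Suppose $R_{k+1}>0$. The contribution of level $k-w$ to the last sum in (15) is at most $\sqrt{\alpha_c/\alpha}\,S_k$. Every other contributing level also trades on band $k+1$. By (16), together they contribute at most $\lambda R_k/R_{k+1}$ for a constant $\lambda$. Hence

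$$R_k\,(1+\lambda/R_{k+1})\ge(\sqrt\alpha-\sqrt{\alpha_c})\sqrt{\eta_0\bar f}.$$

At most $\ell+w$ applications give the lower bound for every $k\le L-\ell-w$. The upper bound is $R_k\le M$. ∎

*Proof of Theorem 3(b).* Here $\sigma>0$. Put $T_k=\sum_{l\ge k}u_l$, and replace all levels $a\ge k$ by $z^\circ$. Bands below $k$ are unaffected. An optimal rule minimizes $\sum u_l\Delta_l$, and its terms $u_l\Delta_l$ are nonnegative. Therefore

$$0\le M(T_k-T_{k+w})-\sigma T_{k+w}.$$

For $k=0$ this bounds $T_0$ uniformly in $L$, since $T_0-T_w\le wb^wM$. In general it gives $T_{k+w}\le T_kM/(M+\sigma)$. So $u_k=\tau_kR_k$ decays geometrically. ∎

### E. Two-band windows

We prove Theorem 4, and assume $\alpha\le\alpha_c$ throughout. Write states as $z=(q_z,c_z,d_z)$. For $k\ge1$ we have $\Delta_k=D(z_{k-1},z_k)$, where

$$D(y,z)=S(y,z)-\sqrt{1-\eta}\,d_y-\sqrt\eta\,c_z,\qquad S(y,z)^2=\alpha\big(\bar f+(1-\eta)q_y^2+\eta q_z^2\big).$$

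The function $D$ is convex, and $D(z^\circ,z^\circ)=-\sigma\le0$.

For each $L$, fix an optimal rule with negative deficits on all slack bands. Comparison with the reference state at every level gives

$$R_k\le Mb^{-k/2}.\tag{17}$$

Band $0$ is active, because $S_0\ge1>c_0$.

**Step 1: the active bands form an interval.** Suppose $R_k=0$. Move the states of all levels $a\ge k$ towards $z^\circ$ by a small fraction $s$. Band $k$ then costs $O(s^2)$, while the cost of every later band is multiplied by at most $(1-s)^2$. By optimality, no later band is active. So the active bands are $0,\dots,k^{\rm act}$.

If $\alpha<\alpha_c$ and band $k$ is slack, the same move keeps its deficit negative and makes all later deficits negative. In that case the tight bands also form an interval $0,\dots,k^{\rm tight}$.

**Step 2: a supporting line.** Call a state $y_0$ *sustainable* if there are $y_1,y_2,\dots\in\mathcal K$ with $D(y_{i-1},y_i)\le0$ for all $i\ge1$.

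Let $k\ge1$ be tight and let $y=y_0$ be sustainable. Move each $z_{k+i}$ slightly towards $y_i$, by the same fraction. By convexity, the cost of no band beyond $k$ increases. The deficit of band $k$ cannot decrease, for this would contradict either optimality or tightness. Differentiating, we get

$$\frac{\alpha\sqrt\eta\,q_k}{S_k}\,(q_y-q_k)\ge c_y-c_k\qquad\text{for every sustainable }y.\tag{18}$$

**Step 3: far from the ends the state is constant.** Let $k_L$ denote $k^{\rm act}$, or alternatively $k^{\rm tight}$ when $\alpha<\alpha_c$. Let $\Lambda$ be the set of limit points of $(z_{k-1},z_k)$ along sequences of pairs $(L,k)$ with

$$k\le k_L,\qquad k\to\infty,\qquad L-k\to\infty.$$

It is compact. Suppose that it is nonempty.

Take $(y,z)\in\Lambda$. By tightness and (17), $D(y,z)=0$. By (17) and a diagonal argument, $z$ is sustainable. Inequality (18) passes to the limit. Finally, shifting $k$ by one shows that $y$ is itself the second component of a pair in $\Lambda$.

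Now take two pairs $(y,z)$ and $(y',z')$. Apply (18) to each, with the other's second component as the test state, and add:

$$\Big(\frac{q_z}{S(y,z)}-\frac{q_{z'}}{S(y',z')}\Big)(q_z-q_{z'})\le0.$$

Choose the pairs so that $q_z=q_+$ is the largest value and $q_{z'}=q_-$ the smallest among second components. Then $S(y,z)^2\le\alpha(\bar f+q_+^2)$ and $S(y',z')^2\ge\alpha(\bar f+q_-^2)$. If $q_+>q_-$, we obtain

$$\frac{q_+^2}{\bar f+q_+^2}\le\frac{q_-^2}{\bar f+q_-^2},$$

which is false. So all components have the same $q$.

By (18) they also have the same $c$. The equation $D(y,z)=0$ then fixes $d_y$. Thus all first components equal one state $\bar z=(\bar q,\bar c,\bar d)$. Shifting $k$ by one shows that $(\bar z,\bar z)\in\Lambda$.

**Step 4: identification of the constant state.** Put $S=S(\bar z,\bar z)$. Then $S=\sqrt\eta\,\bar c+\sqrt{1-\eta}\,\bar d$, and in particular $\bar q>0$.

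Reflect $(\bar c,\bar d)$ in the line spanned by $(\sqrt\eta,\sqrt{1-\eta})$, and call the result $(c',d')$. The state $(\bar q,c',d')$ can be repeated forever with zero deficit, so it is sustainable. By (18), $\bar c\ge c'$. Since $\bar c+c'=2\sqrt\eta\,S$, we have $\bar c>0$.

Every $y\in\mathcal K$ with $D(y,\bar z)\le0$ is sustainable. By (18), $\bar z$ minimizes $(\alpha\eta\bar q/S)q_y-\sqrt\eta\,c_y$ under this convex constraint. The constraint is strict at $y=(\bar q,0,(\bar c^2+\bar d^2)^{1/2})$, so there is a Lagrange multiplier $x\ge0$. Put

$$r^2=\eta+(1-\eta)x^2,\qquad\mathbf n=\frac{(\sqrt\eta,\;x\sqrt{1-\eta})}r,\qquad\zeta=\frac{\alpha(\eta+(1-\eta)x)}{rS}.\tag{19}$$

The first-order condition reads

$$\zeta\bar q\,(q_y-\bar q)\ge\mathbf n\cdot(c_y-\bar c,\;d_y-\bar d)\qquad\text{for all }y\in\mathcal K.\tag{20}$$

Let $g$ be the component of the two fields along $\mathbf n$. By (20), a rule realizing $\bar z$ has $\mathbb Efm^2=\bar q^2$ and minimizes $\zeta\bar q(\mathbb Efm^2)^{1/2}-\mathbb E\sqrt fgm$. The first-order condition for this problem forces $m=m_\zeta$. Hence

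$$\bar q=q(\zeta),\qquad(\bar c,\bar d)=e(\zeta)\,\mathbf n.\tag{21}$$

The equation $D(\bar z,\bar z)=0$ becomes $S=e(\zeta)(\eta+(1-\eta)x)/r$. With (19) this gives $p(\zeta)=\zeta e(\zeta)=\alpha$. It follows that

$$\frac{(\eta+(1-\eta)x)^2}{r^2}=\frac{S^2}{e(\zeta)^2}=\frac{\alpha\zeta^2(\bar f+\bar q^2)}{p(\zeta)^2}=C(\zeta).$$

Finally, $\bar c\ge c'$ is equivalent to $x\le1$. We conclude that if $\Lambda$ is nonempty, the first two equations of (12) hold with $x\in[0,1]$. In particular $C(\zeta)\ge\eta$, that is, $\alpha\ge\alpha_*$.

**Step 5: proof of (a).** Let $\alpha<\alpha_*$ and $k_L=k^{\rm tight}$. By Step 4, $\Lambda$ is empty. If $k_L$ were unbounded, the indices $k=\lfloor k_L/2\rfloor$ would produce a point of $\Lambda$. So $k^{\rm tight}$ is bounded uniformly in $L$. All later bands are slack, and Theorem 2(b) applies.

**Step 6: proof of (b).** We must show that the active interval cannot end far below the top of the ladder.

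First let $\alpha_*<\alpha<\alpha_c$. Define $\zeta$ and $x\in(0,1)$ by (12), $r$ and $\mathbf n$ by (19), and $\bar z$ by (21). Put $S=S(\bar z,\bar z)$. Direct substitution gives $D(\bar z,\bar z)=0$ and the last identity of (19).

Inequality (20) holds as well. Indeed, the definition of clip gives $\mathbb E[(\sqrt fg-\zeta fm_\zeta)(m-m_\zeta)]\le0$ for every rule $m$, and (20) follows by Cauchy–Schwarz.

Let $y_0$ be sustainable, with sequence $y_1,y_2,\dots$, and write $y_i-\bar z=(\delta q_i,\delta c_i,\delta d_i)$. By convexity of $D$, for $i\ge1$,

$$0\ge\frac{\alpha\bar q}S\big((1-\eta)\delta q_{i-1}+\eta\,\delta q_i\big)-\sqrt{1-\eta}\,\delta d_{i-1}-\sqrt\eta\,\delta c_i.$$

Multiply by $x^i$ and sum. For $i\ge1$, the terms containing $y_i$ add up to $x^ir\,[\zeta\bar q\,\delta q_i-\mathbf n\cdot(\delta c_i,\delta d_i)]$, which is nonnegative by (20). The terms containing $y_0$ therefore have a nonpositive sum. Thus

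$$d_y\ge\bar d+\frac{\alpha\bar q\sqrt{1-\eta}}S\,(q_y-\bar q)\qquad\text{for every sustainable }y.\tag{22}$$

A state that is sustainable at $\alpha_c$ is sustainable at every smaller $\alpha$. By continuity, (22) also holds at $\alpha=\alpha_c$.

Now consider the last active band $k=k^{\rm act}$. Since $u_{k+1}=0$, (16) gives

$$d_k=0,\qquad c_k=e(\zeta_k),\qquad\zeta_k=\alpha\sqrt\eta/S_k.$$

The deficit of band $k$ is positive, and $d_{k-1}\ge0$ by (16) when $k\ge1$. Hence $S_k\ge\sqrt\eta\,e(\zeta_k)$, so that $p(\zeta_k)=\zeta_ke(\zeta_k)\le\alpha$. This means $\zeta_k\le\zeta$, and thus $q_k\ge\bar q$.

Suppose that $L-k^{\rm act}\to\infty$ along some sequence. All later deficits are nonpositive, so any limit point of $z_{k^{\rm act}}$ is sustainable. It has $d=0$ and $q\ge\bar q$. This contradicts (22), since $\bar d>0$. Therefore $L-k^{\rm act}$ is bounded, which is the first assertion of (b).

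Steps 3 and 4, with $k_L=k^{\rm act}$, now show that $z_k\to\bar z$ as $\min(k,L-k)\to\infty$. By (16) and (21),

$$\frac{b\,\mathcal A_{k+1}}{\mathcal A_k}=\frac{u_{k+1}}{u_k}=\sqrt{\frac\eta{1-\eta}}\;\frac{d_k}{c_k}\longrightarrow x.$$

This is (13). ∎
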